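\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Pc}{P_c^*}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{Optimal Second-order Rates of the Gaussian Interference Channel with Heterogeneous Blocklengths and Strictly Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian interference channel with heterogeneous blocklengths (HB-GIC), where $n_1/n_2$ tends to a finite limit greater than one. Dong, Lin, Mross and Jorswieck gave an achievable second-order region under very strong interference and an early decoding condition. Under strictly very strong interference, we remove that condition and determine the optimal logarithmic message sizes at fixed error probability to within $O(1)$. Each user attains its interference-free capacity, dispersion and third-order term. When both cross gains exceed one, we determine the optimal error probability to within $o(1)$ at every limiting rate pair, and hence the second-order region at every boundary point. The optimal codes let many messages share the part of the longer codeword that causes interference. A converse based on reverse hypercontractivity shows that every code obeys the constraints of such a code.
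\end{abstract}

\section{Introduction}
Low-latency services often share spectrum with traffic that tolerates longer delays. A receiver with an early deadline must then cope with an interfering codeword whose end it never observes. Since the codewords are short, the cost of this interference must be measured more finely than by capacity alone.

Liu and Erkip \cite{LE} found the first-order regions of strong and very strong Gaussian interference channels with unequal codeword lengths and per-symbol power constraints, by coding separately over two phases. Finite blocklength bounds for the heterogeneous Gaussian broadcast channel were derived with i.i.d.\ inputs in \cite{Lin} and with composite shell inputs in \cite{Mross}. For equal blocklengths, Le, Tan and Motani \cite{LTM} determined the second-order region under strictly very strong interference. For the Gaussian multiple-access channel (MAC), Tan \cite{TanC} recently proved that the inner bounds of \cite{ML,YKE} are second-order tight at the corner points. He also settled the interior of the sum-rate face, where time sharing between power splits helps; see the account in \cite[Sec.~I]{YT}. Yavas and Tan \cite{YT} treated a broad class of discrete MACs.

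To our knowledge, the only second-order result for the HB-GIC is that of Dong, Lin, Mross and Jorswieck \cite[Th.~1]{DLMJ}. It uses early decoding (ED): receiver 2 recovers the whole message of user 1 from at most $n_2$ symbols. This restricts the rate of user 1 even at first order. Moreover, the result has the dispersion of i.i.d.\ Gaussian inputs and comes without a converse. Its authors leave a better scheme and a tight outer bound as future work.

Our starting point is that receiver 2 needs only the first $n_2$ symbols of the interfering codeword, which we call its \emph{head}. We let many messages share one head, as in superposition coding. Receiver 2 decodes only the head, while receiver 1 decodes its entire codeword jointly.

We obtain two results, both for $n_1/n_2$ tending to a finite limit greater than one. Theorem~\ref{th:vs} gives the exact region through the third-order term under strictly very strong interference, with no ED condition. Theorem~\ref{th:s} gives the exact second-order behavior whenever both cross gains exceed one, which includes all gains considered in \cite{DLMJ}. Its formula contains an optimization over the number of heads, which arises only because the deadlines differ.

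Several ingredients come from earlier work. The third-order analysis follows \cite{PPV,TT,YKE}, and the converse in Theorem~\ref{th:vs} is the argument of \cite{LTM}. The inner-product term and the power profiles in Theorem~\ref{th:s} come from the MAC literature above. Passing to subcodes with sub-Gaussian projections and concentrated quadratic forms is a strategy of \cite{YT}; we prove the version we need. Reverse hypercontractivity was developed as a converse tool in \cite{LHV}. Here it serves to assign an effective number of heads to an arbitrary code (Lemma~\ref{lem:conv}).

Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the results, and Section~\ref{sec:num} a numerical comparison. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\emph{Notation:} Logarithms are natural. We write $Q$ for the standard normal tail function and $\varphi_s$ for the density of $\mathcal N(0,s\,\Id)$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. Vector inequalities are componentwise, and a scalar added to a vector is added to every component. The symbols $o_P$ and $O_P$ denote orders in probability. The letter $c$ denotes positive constants that may change between occurrences and do not depend on the blocklengths or message sizes. Asymptotic bounds are asserted for all sufficiently large $n_2$.

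\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
We use the model of \cite{DLMJ}, with powers $P_1,P_2>0$ and cross gains $a=a_{12}$ and $b=a_{21}$. No ordering of $a$ and $b$ is assumed. Throughout,
\[
 n=n_2\to\infty,\qquad d=n_1-n_2,\qquad d/n\to\beta\in(0,\infty).
\]
The codeword of user 1 consists of a head $U\in\R^n$ and a tail $T\in\R^d$. The codeword of user 2 is $W\in\R^n$. The outputs are
\[
 Y_1=U+\sqrt a\,W+Z_1,\qquad Y_0=T+Z_0,\qquad Y_2=W+\sqrt b\,U+Z_2,
\]
where $Z_0,Z_1,Z_2$ are independent standard Gaussian vectors. Receiver 1 observes $(Y_1,Y_0)$ and receiver 2 observes $Y_2$. Interference is \emph{strictly strong} if $a,b>1$. It is \emph{very strong} if $a\ge1+P_1$ and $b\ge1+P_2$, and \emph{strictly very strong} if both inequalities are strict.

\begin{definition}
A code has, for $k=1,2$, an encoder mapping $M_k$ messages to codewords of energy at most $n_kP_k$, and a decoder at receiver $k$. The messages $m_1,m_2$ are independent and uniform. Let $\mathcal S$ be the event that both receivers decode their own messages correctly. We put $\ell_k=\log M_k$ and let $\Pc$ be the supremum of $\Pr(\mathcal S)$ over codes with the given lengths and sizes.
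\end{definition}

\subsection{Preliminaries}
Let $\sC(x)=\frac12\log(1+x)$ and $\sV(x)=\frac{x(x+2)}{2(1+x)^2}$. Define $\imath_P(x,y)=\log\frac{\varphi_1(y-x)}{\varphi_{1+P}(y)}$. In dimension $m$,
\begin{equation}\label{eq:id}
 \imath_P(x,x+z)=m\sC(P)+\frac{\|x\|^2-mP+2\ip xz-P(\|z\|^2-m)}{2(1+P)}.
\end{equation}
Besides the Berry--Esseen theorem and Gaussian concentration for Lipschitz functions, we use three known facts.

\emph{Information spectrum bound} \cite{VH,Hay}. Let $m$ be uniform on $M$ values and be decoded from $Y$, whose conditional density is $f(y|m)$. For every density $h$ and $\gamma>0$,
\begin{equation}\label{eq:vh}
 \Pr\Big(\hat m=m,\ \log\frac{f(Y|m)}{h(Y)}<\log M-\gamma\Big)\le e^{-\gamma}.
\end{equation}
This also applies conditionally on the other user's message.

\emph{Reverse hypercontractivity} \cite{Borell}. Let $Z$ be standard Gaussian in $\R^n$, let $s>1$, and put $\rho=\frac{s-1}{s+1}$. For a positive integrable $F$, let $\tilde F(z)=\E F(z/\sqrt s+\sqrt{1-1/s}\,Z)$. Then
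\begin{equation}\label{eq:rhc}
 \E[\tilde F(Z)^{-\rho}]\;\E[F(Z)^{\rho}]\le1 .
\end{equation}

\emph{Cram\'er's theorem} \cite[Sec.~XV.8]{Feller}. If the sum of two independent real random variables is normal, then both are normal, possibly with zero variance.

\section{Main Results}\label{sec:main}
The normal approximation for two links without interference is
\[
 \Pi=\prod_{k=1}^2Q\bigg(\frac{\ell_k-n_k\sC(P_k)-\frac12\log n_k}{\sqrt{n_k\sV(P_k)}}\bigg).
\]

\begin{theorem}\label{th:vs}
Let $d/n\to\beta\in(0,\infty)$. The following hold uniformly in $M_1,M_2$.
\begin{enumerate}
\item For all cross gains, $\Pc\le\Pi+c/\sqrt n$.
\item If $a>1+P_1$ and $b>1+P_2$, then $\Pc\ge\Pi-c/\sqrt n$.
\item If $a=1+P_1$ and $b>1+P_2$, then $\Pc\ge\Pi-c(\log n)/\sqrt n$.
\end{enumerate}
\end{theorem}

To express this in rates, fix $\epsilon_1,\epsilon_2\in(0,1)$, put $\epsilon=1-(1-\epsilon_1)(1-\epsilon_2)$, and let
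\begin{equation}\label{eq:rates}
 \ell_k^*=n_k\sC(P_k)-\sqrt{n_k\sV(P_k)}\,Q^{-1}(\epsilon_k)+\tfrac12\log n_k .
\end{equation}
Under strictly very strong interference, a Taylor expansion of $Q$ gives a constant $c$ with the following property. Error probability $\epsilon$ is achievable if $\ell_k\le\ell_k^*-c$ for both $k$, and is not achievable if $\ell_k\ge\ell_k^*+c$ for both $k$. In case 3) the same holds with $c\log n$ in place of $c$.

\begin{remark}
The region of \cite[Th.~1]{DLMJ} has dispersions $P_k/(1+P_k)>\sV(P_k)$ and an unspecified $O(\log n)$ term. With $s=bP_1/(1+P_2)$ and ED error probability $\epsilon'$, it also requires
\begin{equation}\label{eq:ed}
 \ell_1\le n_2\Big(\sC(s)-\frac{s}{2(1+s)}\Big)-\sqrt{n_1\sV(s)}\,Q^{-1}(\epsilon').
\end{equation}
For user 1 to approach capacity under \eqref{eq:ed}, the gain $b$ must be exponentially large in $n_1/n_2$. The gain conditions in Theorem~\ref{th:vs} do not involve this ratio.
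\end{remark}

We next let $a,b>1$ be arbitrary and normalize both message sizes by $n$. For a head power $p\in[0,(1+\beta)P_1]$, the tail can carry $t(p)=\beta\,\sC\big(((1+\beta)P_1-p)/\beta\big)$. A \emph{profile} is a pair $(A,B)$ of bounded nonnegative random variables with $\E A=p$ and $\E B=P_2$. It describes how the two powers vary over the first $n$ symbols. It \emph{supports} $r=(r_1,r_2)\ge0$ if
\begin{equation}\label{eq:first}
\begin{aligned}
 r_1&\le\E\sC(A)+t(p), & r_2&\le\E\sC(B),\\
 r_1+r_2&\le\E\sC(A+aB)+t(p),\qquad & r_1+r_2&\le\E\sC(B+bA)+t(p).
\end{aligned}
\end{equation}
The last two are the sum constraints of receivers 1 and 2. We say that $p$ supports $r$ if the constant profile $(p,P_2)$ does. Let $\mathcal C$ be the set of pairs supported by some $p$. A pair $r\in\mathcal C$ is \emph{free} if some $p$ supports it with both sum constraints strict, and \emph{critical} otherwise.

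A critical $r$ is supported by a unique $p=p^*$, since by strict concavity the midpoint of two such values would make $r$ free. A constraint is \emph{tight} if it is an equality for the constant profile $(p^*,P_2)$. Define
\[
 \mathcal V(r)=\{\E[AB]:(A,B)\text{ is a profile with }\E A=p^*\text{ that supports }r\}.
\]
By Jensen's inequality, a tight constraint forces the corresponding argument of $\sC$ to be constant. Hence $\mathcal V(r)\subseteq[0,p^*P_2]$, and $\mathcal V(r)=\{p^*P_2\}$ if two or more constraints are tight.

At finite blocklength, for $p\in[0,n_1P_1/n]$, put
\[
 q=(n_1P_1-np)/d,\qquad S_1=p+aP_2,\qquad S_2=P_2+bp.
\]
With independent standard normal variables $G_0,G_T,G_{kj}$, let
\[
 H_k(x,y,z)=n\sC(x+y)+\sqrt n\,\frac{\sqrt x\,G_{k1}+\sqrt y\,G_{k2}+(x+y)G_{k3}/\sqrt2+\sqrt z\,G_0}{1+x+y}.
\]
For $v\ge0$, define a Gaussian vector $J$ by $J_3=d\sC(q)+\sqrt{d\sV(q)}\,G_T$ and
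\begin{align*}
 J_1&=H_1(p,0,0)+J_3, & J_2&=H_2(P_2,0,0),\\
 J_4&=H_1(p,aP_2,av)+J_3, & J_5&=H_2(P_2,bp,bv).
\end{align*}
Finally, let
\[
 \tau(\kappa)=(\ell_1,\ \ell_2,\ \ell_1-\kappa,\ \ell_1+\ell_2,\ \kappa+\ell_2),\qquad
 \Psi_n(p,v)=\sup_{\kappa\in\R}\Pr\big(J\ge\tau(\kappa)\big).
\]
In our code, $\kappa$ is the logarithm of the number of heads, and $v$ is the limiting variance of $\ip UW/\sqrt n$.

\begin{theorem}\label{th:s}
Let $a,b>1$, $d/n\to\beta\in(0,\infty)$, and $(\ell_1,\ell_2)/n\to r$. Then
\[
 \Pc=o(1)+\begin{cases}
 0,& r\notin\mathcal C,\\
 \Pi,& r\text{ free},\\
 \displaystyle\sup_{0\le p\le n_1P_1/n}\ \sup_{v\in\mathcal V(r)}\Psi_n(p,v),& r\text{ critical}.
 \end{cases}
\]
\end{theorem}

Thus $\mathcal C$ is the capacity region and the strong converse holds. Substituting $\ell_k=nr_k+x_k\sqrt n$ gives the second-order region at each boundary point. In particular, the two edges of the very strong regime behave differently.

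\begin{corollary}\label{cor}
Let $a,b>1$, $d/n\to\beta\in(0,\infty)$, and $\ell_k=n_k\sC(P_k)+x_k\sqrt n+o(\sqrt n)$ with $x_1,x_2$ fixed. Then $\Pc-\Pi\to0$ if and only if $a\ge1+P_1$ and $b>1+P_2$.
\end{corollary}

\begin{remark}
Suppose that $r$ is critical, that only the sum constraint of receiver 2 is tight, and that $p\to p^*<(1+\beta)P_1$. Then
\[
 \Psi_n(p,v)=\sup_\kappa\,
 Q\bigg(\frac{\ell_1-\kappa-d\sC(q)}{\sqrt{d\sV(q)}}\bigg)\,
 Q\bigg(\frac{\kappa+\ell_2-n\sC(S_2)}{\sqrt{n\sV(S_2)+nbv/(1+S_2)^2}}\bigg)+o(1).
\]
The sum rate pays two separate back-offs, because favorable noise on the tail cannot help receiver 2. Revealing $Y_0$ to receiver 2 would merge them into one, so the converse needs a different argument.
\end{remark}

Both theorems are achieved by the code of Appendix~\ref{app:one}. The converse in Appendix~\ref{app:two} first shows that every code satisfies the same five inequalities, with a value of $\kappa$ that depends only on $m_1$. It then extracts a subcode on which the five information densities are asymptotically Gaussian.

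\section{Numerical Results}\label{sec:num}
We take $P_1=P_2=10$, $a=20$, $b=35$, $n_2=840$ and $\epsilon_1=\epsilon_2=5\times10^{-6}$. The table gives the rates $R_k=\ell_k/n_k$ in bits per channel use. For \cite{DLMJ}, each decoding step is granted the full error budget of its receiver. Remainder terms are omitted in both rows, so the entries are normal approximations.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $R_1$, $n_1=1024$ & $R_1$, $n_1=2048$ & $R_1$, $n_1=2560$ & $R_2$\\
\midrule
Early decoding \cite{DLMJ} & 1.35 & 0.65 & 0.51 & 1.52\\
Equation \eqref{eq:rates} & 1.59 & 1.63 & 1.64 & 1.58\\
\bottomrule
\end{tabular}
\end{center}
Under \eqref{eq:ed}, the rate of user 1 falls as its blocklength grows. The rate in \eqref{eq:rates} rises toward the capacity of $1.73$ bits.

\section{Conclusion}\label{sec:concl}
For proportional, unequal blocklengths, we determined the second-order performance of the HB-GIC under strictly strong interference and its third-order performance under strictly very strong interference. Decoding a shared head suffices in both cases. Cross gains at most one, and the exact third-order term outside the strictly very strong regime, are not settled here.

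\appendices
\section{Proof of Theorem \ref{th:vs}}\label{app:one}
For a head power $p$, define the vector $I$ by $I_3=\imath_q(T,Y_0)$ and
\begin{equation}\label{eq:I}
\begin{aligned}
 I_1&=\imath_p(U,Y_1-\sqrt aW)+I_3, & I_2&=\imath_{P_2}(W,Y_2-\sqrt bU),\\
 I_4&=\imath_{S_1}(U+\sqrt aW,Y_1)+I_3,\qquad & I_5&=\imath_{S_2}(W+\sqrt bU,Y_2).
\end{aligned}
\end{equation}

\subsection{The Code}
A \emph{shell vector} of length $m$ and power $P$ is $\sqrt P\,G$, where $G$ is standard Gaussian in $\R^m$ conditioned on $m-1\le\|G\|^2\le m$.

\begin{lemma}\label{lem:shell}
Fix $0<P_0\le\bar P$, and let $X$ be a shell vector of power $P\in[0,\bar P]$. For large $m$, with constants depending only on $P_0$ and $\bar P$:
\begin{enumerate}
\item the law of $X$ is at most $c\sqrt m$ times $\mathcal N(0,P\,\Id)$;
\item $\E e^{\imath_P(X,y)}\le c$ for every $y$;
\item if $P\ge P_0$ and $\|y\|^2\ge m/2$, then $\Pr(\imath_P(X,y)\ge s)\le ce^{-s}/\sqrt m$ for every $s$.
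\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The conditioning event has probability at least $c/\sqrt m$, which gives 1).

Tilting the unconditioned law of $G$ by $e^{\imath}$, where $\imath=\imath_P(\sqrt PG,y)$, gives the probability measure $\mathcal N(\frac{\sqrt P\,y}{1+P},\frac{\Id}{1+P})$. Under it, given the coordinate of $G$ along $y$ (any fixed direction if $y=0$), the variable $\|G\|^2$ is a translate of $\chi^2_{m-1}/(1+P)$. Its density is at most $c/\sqrt m$. The tilted probability of the conditioning event is therefore at most $c/\sqrt m$, which gives 2).

In 3), $\sqrt P\ip Gy$ has variance at least $cm$ under the tilted law. Also $\imath=\sqrt P\ip Gy-P\|G\|^2/2$ plus a function of $y$. Thus $(\imath,\|G\|^2)$ has tilted density at most $c/m$. Integrate $e^{-\imath}$ over $[s,\infty)\times[m-1,m]$ and divide by the probability of the conditioning event.
\end{IEEEproof}

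Divide the first $n$ positions into a fixed number $L$ of blocks, each of length at least $cn$. Give block $j$ bounded powers $(p_j,s_j)$ whose length-weighted averages are $(p,P_2)$. Heads and codewords of user 2 are concatenations of independent shell vectors with these powers. Tails are shell vectors of power $q$. The energy constraints always hold. If $L>1$, each $n$-dimensional term in \eqref{eq:I} means the sum over blocks of the same term with $(p_j,s_j)$ in place of $(p,P_2)$. Theorem~\ref{th:vs} needs only $L=1$.

\begin{lemma}\label{lem:ach}
Let $U,T,W$ be independent with these laws, and let $\gamma=(L+1)\log n$. For every real $\kappa$,
\begin{equation}\label{eq:ach}
 \Pc\ge\Pr\big(I_k\ge\ell_k-\tfrac12\log n\ \ (k=1,2),\quad I_j\ge\tau_j(\kappa)+\gamma\ \ (j=3,4,5)\big)-c/\sqrt n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Draw $\lceil e^\kappa\rceil$ heads, $M_1$ tails and $M_2$ codewords of user 2 independently. Each message of user 1 has its own tail, and the messages are assigned to head indices as evenly as possible. A message then shares its index with at most $M_1e^{-\kappa}$ others, and there are at most $e^\kappa$ other indices.

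The receivers evaluate \eqref{eq:I} at candidate codewords. Receiver 1 maximizes $I_1$ over the message pairs that pass the tests on $I_3$ and $I_4$ in \eqref{eq:ach}. Receiver 2 maximizes $I_2$ over the pairs of a head index and a message $m_2$ that pass the test on $I_5$. Each outputs only its own message. On the event in \eqref{eq:ach}, the transmitted candidates pass the tests. An error then requires one of three types of competitor.

\emph{A wrong $m_1$ with the true head index, at receiver 1.} Its tail is independent of $Y_0$. By Markov's inequality and part 2) of Lemma~\ref{lem:shell}, some such tail passes the test on $I_3$ with probability at most $ce^{-\gamma}$.

\emph{A wrong head index and a wrong $m_2$, at either receiver.} The candidate is independent of the outputs. Parts 1) and 2) give $\E e^{I_j}\le cn^L$ for its values of $I_4$ and $I_5$. There are at most $e^{\tau_j(\kappa)}$ such candidates, so one passes with probability at most $cn^Le^{-\gamma}$.

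\emph{A wrong head index and the true $m_2$ at receiver 1, or the true head index and a wrong $m_2$ at receiver 2.} Some block of user $k$, possibly the tail, has power at least $P_k$. Except with probability $e^{-cn}$, the interference-free output on this block has squared norm at least half its length. Apply part 3) to this block and part 2) to the others. Given the transmitted codewords and the noise, some competitor reaches the true value of $I_k$ with probability at most $cM_ke^{-I_k}/\sqrt n$.

It remains to average the last bound. Condition on the transmitted codeword of user $k$ and rotate each of its blocks to a constant vector. By \eqref{eq:id}, $I_k$ is then a sum of $n_k$ independent terms with bounded third moments and total variance at least $cn$. By Berry--Esseen, it lies in any unit interval with probability at most $c/\sqrt n$. Summing over unit intervals gives
\[
 \E\big[M_ke^{-I_k}n^{-1/2}\,;\ I_k\ge\ell_k-\tfrac12\log n\big]\le c/\sqrt n .
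\]
Some codebook performs at least as well as the ensemble average.
\end{IEEEproof}

\subsection{Achievability}
We may assume $\ell_k\le n_k\sC(P_k)+\sqrt{n_k\log n_k}$ for both $k$, since otherwise $\Pi\le n^{-1/2}$. As $b>1+P_2$, we can fix $\delta>0$ with $\sC(P_1)+2\delta<\sC(bP_1/(1+P_2))$. Take $L=1$ and
\[
 p=P_1-\lambda,\qquad \kappa=n(\sC(p)+\delta).
\]
Here $\lambda=0$ in case 2), and $\lambda=K\sqrt{(\log n)/n}$ with a large constant $K$ in case 3). Since $np+dq=n_1P_1$, the linear terms cancel in Taylor's formula, and
\begin{equation}\label{eq:taylor}
 n\sC(p)+d\sC(q)=n_1\sC(P_1)+O(n\lambda^2),\qquad n\sV(p)+d\sV(q)=n_1\sV(P_1)+O(n\lambda^2).
\end{equation}

By \eqref{eq:id} and the Gaussian, spherical and chi-square tail bounds, with probability $1-O(1/n)$ all $I_j$ are within $c\sqrt{n\log n}$ of $\E J_j$. On this event, the identity $\sC(x+y)=\sC(x)+\sC(y/(1+x))$ gives
\begin{align*}
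 I_3-\tau_3&\ge n\delta-o(n),\qquad I_5-\tau_5\ge n\delta-o(n),\\
 I_4-\tau_4&\ge n\big[\sC(aP_2/(1+p))-\sC(P_2)\big]-c\sqrt{n\log n}-O(n\lambda^2),
\end{align*}
where $c$ does not depend on $K$. The bracket is a positive constant in case 2). In case 3) it is at least a constant multiple of $\lambda$. For large $K$, the last three tests in \eqref{eq:ach} therefore fail with probability $O(1/n)$.

The variables $I_1$ and $I_2$ are independent. Given the codewords, the mean and variance of $I_1$ are within $O(1)$ of the two quantities in \eqref{eq:taylor}. Those of $I_2$ are within $O(1)$ of $n\sC(P_2)$ and $n\sV(P_2)$. Berry--Esseen and Lemma~\ref{lem:ach} yield $\Pc\ge\Pi-c(1+n\lambda^2)/\sqrt n$. This proves 2) and 3).

\subsection{Converse}
Following \cite{LTM}, reveal to each receiver the other message, so that it can subtract the interference. Append one symbol, with independent noise, to each of the two resulting channels, so that every codeword of user $k$ has energy $(n_k+1)P_k$. The decoders ignore this symbol. The two information densities $\imath_{P_k}$ are independent given the messages, and their laws do not depend on the messages. By \eqref{eq:vh} with $\gamma=\frac12\log n_k$,
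\[
 \Pr(\mathcal S)\le\prod_{k=1}^2\Pr\big(\imath_{P_k}\ge\ell_k-\tfrac12\log n_k\big)+2/\sqrt n .
\]
Berry--Esseen gives 1). \hfill\IEEEQED

\section{Proof of Theorem \ref{th:s}}\label{app:two}
\subsection{Gaussian Approximation}
Let $\Delta_1=np-\|U\|^2$ and $\Delta_2=nP_2-\|W\|^2$. Expand the single-block form of \eqref{eq:I} by \eqref{eq:id}, using
\[
 \|U+\sqrt aW\|^2-nS_1=2\sqrt a\ip UW-\Delta_1-a\Delta_2
\]
and its analogue at receiver 2. Let $\tilde I$ be the result of deleting the terms in $\Delta_1$ and $\Delta_2$.

Suppose that $p$ converges, that the codewords are independent of the noise, and that
\begin{equation}\label{eq:hyp}
 \Delta_k=o_P(n),\qquad \|T\|^2=dq+O(1),\qquad \ip UW/\sqrt n\Rightarrow\mathcal N(0,v).
\end{equation}
We claim that, for any deterministic shifts of order $o(\sqrt n)$,
\begin{equation}\label{eq:gauss}
 \sup_\kappa\Pr\big(\tilde I\ge\tau(\kappa)+o(\sqrt n)\big)=\Psi_n(p,v)+o(1).
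\end{equation}
Given the codewords, the joint law of $\ip U{Z_k}$, $\ip W{Z_k}$ and $n-\|Z_k\|^2$ depends only on the Gram matrix of $U$ and $W$. Two coordinates contribute only $O_P(1)$ to $\|Z_k\|^2$. After division by $\sqrt n$, the three variables are thus asymptotically independent normals with variances $p$, $P_2$ and $2$. The tail is treated in the same way. Hence $(\tilde I-\E J)/\sqrt n$ and $(J-\E J)/\sqrt n$ have the same weak limit, and $\tilde I$ and $J$ can be coupled to differ by $o_P(\sqrt n)$.

Next, moving the thresholds by at most $\delta\sqrt n$ changes $\Psi_n$ by $O(\delta)$, uniformly in $p$. Indeed, $J_1,J_2,J_4,J_5$ have variance at least $cn$, and a change in the third threshold can be transferred to the fifth by changing $\kappa$. This proves \eqref{eq:gauss}. It also shows that $\Psi_n$ is continuous in $v$, uniformly in $n$ and $p$.

For the code of Appendix~\ref{app:one} we have $\Delta_k=O(1)$. A shell vector can be coupled to an unconditioned Gaussian vector times $1+o_P(1)$. So \eqref{eq:hyp} holds with $v$ equal to the limiting length-weighted average of $p_js_j$.

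\subsection{Achievability}
Let $r$ be free, and choose a supporting $p$ with both sum constraints strict. The function $\sC(p)+t(p)$ is strictly concave with maximum at $P_1$. If $p\ne P_1$, move $p$ slightly toward $P_1$, which makes the first constraint strict too. Take $L=1$ and a fixed ratio $\kappa/n$ with
\begin{equation}\label{eq:kappa}
 r_1-t(p)<\kappa/n<\sC(S_2)-r_2 .
\end{equation}
The last three tests in \eqref{eq:ach} pass with probability tending to one. So does the first, unless $p=P_1$, in which case its probability is the first factor of $\Pi$ up to $o(1)$. Hence $\Pc\ge\Pi-o(1)$. Together with part 1) of Theorem~\ref{th:vs}, this settles the free case.

Let $r$ be critical, and let $(p_n,v_n)$ attain the supremum within $o(1)$. It suffices to consider subsequences on which $p_n$ and $v_n$ converge and $\Psi_n(p_n,v_n)$ is bounded away from zero. Since $J=\E J+O_P(\sqrt n)$, the limit of $p_n$ supports $r$; the last constraint follows by adding the third and fifth inequalities in $J\ge\tau(\kappa)$. Thus $p_n\to p^*$. If two constraints are tight, or if $p^*=0$, then $v_n=p^*P_2$. Lemma~\ref{lem:ach} with $L=1$ and \eqref{eq:gauss} then give the claim.

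Otherwise $p^*>0$ and exactly one constraint, a sum constraint, is tight. Choose a supporting profile with $\E[AB]$ close to $\lim v_n$. Replace it by its conditional expectation on a fine finite partition, and then shrink it slightly toward its mean. This changes $\E[AB]$ arbitrarily little and keeps the tight combination $A+aB$ or $B+bA$ constant. It makes all values positive and, by concavity, the other three constraints strict. Use these values as block powers, with block lengths proportional to their probabilities. Add a common $o(1)$ correction for each user so that the averages are $(p_n,P_2)$.

The receiver whose constraint is tight sees the same total power in every block. Its sum density therefore has the single-block form, and the Gaussian approximation applies to it.
\begin{itemize}
\item If it is receiver 2, the tests on $I_1,I_2,I_4$ pass with probability tending to one. The approximation applies to $(I_3,I_5)$.
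\item If it is receiver 1, choose $\kappa$ as in \eqref{eq:kappa}, with $\E\sC(B+bA)$ in place of $\sC(S_2)$. Only the test on $I_4$ then matters.
\end{itemize}
Dropping inequalities can only increase the probability defining $\Psi_n$. In both cases, therefore, $\Pc\ge\Psi_n(p_n,\E[AB])-o(1)$. Continuity in $v$ completes the proof of achievability.

\subsection{Five Inequalities for an Arbitrary Code}
\begin{lemma}\label{lem:conv}
Let $a,b>1$ and $\rho_0=\min\{\frac{a-1}{a+1},\frac{b-1}{b+1}\}$. For every code there is a function $\kappa(m_1)$ such that, for all $\gamma>0$,
\[
 \Pr\big(\mathcal S,\ I\not\ge\tau(\kappa(m_1))-4\gamma\big)\le10e^{-\rho_0\gamma}.
\]
This remains true if the five Gaussian densities in the denominators of the terms of \eqref{eq:I} are replaced by arbitrary densities.
\end{lemma}
\begin{IEEEproof}
Let $X$ take finitely many values, and let $f_s^X$ be the density of $\sqrt sX+Z$. Put
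\[
 \jmath_s^X(x,z)=\log\frac{\varphi_1(z)}{f_s^X(\sqrt s\,x+z)}.
\]
For fixed $x$,
\[
 F_s(z):=e^{-\jmath_s^X(x,z)}=\E\exp\Big(\sqrt s\,\ip z{X-x}-\frac s2\|X-x\|^2\Big).
\]
A Gaussian integral shows that $\tilde F_s=F_1$ in the notation of \eqref{eq:rhc}. For $s>1$ and $\rho=\frac{s-1}{s+1}$, define $k_s^X(x)=-\rho^{-1}\log\E F_s(Z)^\rho$. Then $\E e^{-\rho\jmath_s^X(x,Z)}=e^{-\rho k_s^X(x)}$, and \eqref{eq:rhc} gives $\E e^{\rho\jmath_1^X(x,Z)}\le e^{\rho k_s^X(x)}$. By Markov's inequality, each of
\begin{equation}\label{eq:sep}
 \jmath_1^X(x,Z)\le k_s^X(x)+\gamma,\qquad \jmath_s^X(x,Z)\ge k_s^X(x)-\gamma
\end{equation}
fails with probability at most $e^{-\rho\gamma}$. Set $\kappa(m_1)=k_b^U(U(m_1))$.

We now apply \eqref{eq:vh} six times. Outside an event of probability $6e^{-\gamma}$, success implies
\begin{align*}
 \ell_1&\le I_1+\gamma, & \ell_2&\le I_2+\gamma,\\
 \ell_1&\le\jmath_1^U(U,Z_1)+I_3+\gamma, & \ell_2&\le\jmath_1^W(W,Z_2)+\gamma,\\
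 \ell_1&\le I_4-\jmath_a^W(W,Z_1)+\gamma, & \ell_2&\le I_5-\jmath_b^U(U,Z_2)+\gamma.
\end{align*}
The first two rows condition on the other message, and the second uses the auxiliary densities $f_1^U$ and $f_1^W$. The third row uses no conditioning. There the true densities of $Y_1$ given $m_1$ and of $Y_2$ given $m_2$ are $f_a^W(y-U)$ and $f_b^U(y-W)$.

Apply \eqref{eq:sep} to the four $\jmath$ terms. The two inequalities involving $U$ give $I_3\ge\ell_1-\kappa(m_1)-2\gamma$ and $I_5\ge\kappa(m_1)+\ell_2-2\gamma$. Adding the two involving $W$ cancels $k_a^W(W)$ and gives $I_4\ge\ell_1+\ell_2-4\gamma$.
\end{IEEEproof}

We always use this lemma with $\gamma=\log n$.

\subsection{Regular Subcodes}
The next lemma may remove many messages, but it saves a proportional amount of energy when it does so.

\begin{lemma}\label{lem:reg}
Fix $\eta,\bar P>0$. Let $x(m)\in\R^n$, for $m$ in a finite set $\mathcal M$, satisfy $\|x(m)\|^2\le E_0\le n\bar P$. Let $\theta$ be any random vector in $\R^n$. All but a fraction $o(1)$ of $\mathcal M$ can be partitioned into cells $\mathcal B$, each with a center $x_{\mathcal B}$ and a number $D\ge0$, such that $X=x(m)-x_{\mathcal B}$, with $m$ uniform on $\mathcal B$, satisfies:
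\begin{enumerate}
\item[(R1)] $\|X\|^2\le E_0-D$ and $\log|\mathcal B|\ge\log|\mathcal M|-\eta D-O(\log^2n)$;
\item[(R2)] $\Pr(\ip Xe\ge s)\le e^{-\eta s^2}$ for all unit vectors $e$ and all $s\ge0$;
\item[(R3)] $\E|f(X)-\E f(X)|=o(1)$ for all $f(x)=x^\top\Gamma x/n$ with $\|\Gamma\|\le1$, and all $f(x)=\E_\theta[g(\theta)e^{\mathrm i\ip x\theta}]$ with $|g|\le1$.
\end{enumerate}
The remainder terms depend only on $n$, $\eta$ and $\bar P$.
\end{lemma}
\begin{IEEEproof}
Let $x_{\mathcal B}$ and $\mathrm{rad}(\mathcal B)$ be the center and radius of the smallest ball containing the vectors indexed by $\mathcal B$. Put $D=E_0-\mathrm{rad}(\mathcal B)^2$, and call $\log|\mathcal B|-\eta\,\mathrm{rad}(\mathcal B)^2$ the \emph{score} of $\mathcal B$.

To \emph{peel} a set $\mathcal A$, repeatedly remove a nonempty subset of maximal score from what remains. Stop when fewer than $|\mathcal A|/n$ messages are left, and discard these. Each removed cell has score at least that of $\mathcal A$ minus $\log n$. It also satisfies (R2): its vectors with $\ip Xe\ge s$ lie in a ball of squared radius $\mathrm{rad}(\mathcal B)^2-s^2$ about $x_{\mathcal B}+se$, so maximality bounds their fraction by $e^{-\eta s^2}$.

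For (R3), let $K_{\mathcal B}$ and $\phi_{\mathcal B}$ be the covariance matrix and characteristic function of $x(m)$ on $\mathcal B$. Put
\[
 \Theta(\mathcal B)=\frac1n\log\det(\Id+K_{\mathcal B})+1-\E|\phi_{\mathcal B}(\theta)|^2\in[0,\bar P+1].
\]
This is a concave function of the law of $x(m)$. Hence the potential $\sum_{\mathcal B}\Theta(\mathcal B)|\mathcal B|/|\mathcal M|$ cannot increase when cells are subdivided or discarded. A \emph{split} divides a cell into parts $\mathcal B_\pm$ with fractions $\alpha,1-\alpha\in[\frac13,\frac23]$. Its \emph{gain} is $\Theta(\mathcal B)-\alpha\Theta(\mathcal B_+)-(1-\alpha)\Theta(\mathcal B_-)$.

Starting from $\mathcal M$, perform $N=\lceil\log n\rceil$ rounds. In each round, peel every current set, and then split every non-singleton cell with maximal gain. In some round, splitting lowers the potential by at most $(\bar P+1)/N$. Take the cells just before that splitting, and discard those whose maximal gain exceeds $N^{-1/2}$. The total discarded fraction is at most $N/n+(\bar P+1)N^{-1/2}$. The remaining cells satisfy (R2). Each round costs at most $\log(3n)$ in score, so they satisfy (R1).

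Singletons satisfy (R3). In any other remaining cell, (R2) bounds the mean of $X$ and the norm of its covariance on either part of any split by a constant. On $0\preceq K\preceq c\,\Id$, the second derivative of $\log\det(\Id+K)$ in a symmetric direction $\Gamma$ is at most $-\|\Gamma\|_F^2/(1+c)^2$. Since $K_{\mathcal B}\succeq\alpha K_{\mathcal B_+}+(1-\alpha)K_{\mathcal B_-}$, every split satisfies
\[
 \|K_{\mathcal B_+}-K_{\mathcal B_-}\|_F^2/n+\E|\phi_{\mathcal B_+}(\theta)-\phi_{\mathcal B_-}(\theta)|^2\le cN^{-1/2}.
\]
By Cauchy--Schwarz, the means on the two parts of any $f$ in (R3) differ by at most $cN^{-1/4}+c/n$. Choose the split by sorting the real part of $f$ and cutting at a median. The mean absolute deviation of that real part from its median is at most the difference of the two means. The imaginary part is treated likewise, which proves (R3).
\end{IEEEproof}

\subsection{Converse}
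Consider codes with $\Pr(\mathcal S)\to\pi>0$ along a subsequence. We pass to further subsequences freely. We show that $r\in\mathcal C$ and, if $r$ is critical, that $\pi\le\Psi_n(p_n,v)+o(1)$ for some admissible $p_n$ and some $v\in\mathcal V(r)$. Let $\bar S$ bound $S_1$ and $S_2$ for all $n$ and all admissible $p$. Put $\eta=1/(4(1+\bar S))$, so that $\sC'\ge2\eta$ on $[0,\bar S]$.

\emph{Step 1: choice of a subcode.} Group the messages of user 1 by the integer part of their head energy. There are $O(n)$ groups, so those with fewer than $M_1/n^2$ messages have total probability $O(1/n)$. Among the others, keep one with the largest conditional success probability. Let $np_n$ be its largest head energy, and let $q$ correspond to $p_n$. Its tails have energy at most $dq+1$. Append one ignored symbol to make this an equality. The extra dimension changes the expansion of $I_3$ by $O_P(1)$.

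Apply Lemma~\ref{lem:reg} to the heads, with $E_0=np_n$ and $\theta=0$. Keep a cell with the largest conditional success probability and subtract its center, which the receivers can add back. From now on, $U$ denotes the resulting head. Then do the same for user 2, with $E_0=nP_2$ and
\[
 \theta=GU'/\sqrt n,
\]
where $U'$ is an independent copy of $U$ and $G$ is an independent standard normal variable. Call the resulting codeword $W$.

The new code has independent uniform messages and $\Pr(\mathcal S)\ge\pi-o(1)$. Its logarithmic sizes $\ell_k'$ and energy deficits satisfy
\begin{equation}\label{eq:loss}
 \ell_k'\ge\ell_k-\eta D_k-O(\log^2n),\qquad \Delta_k\ge D_k\ge0 .
\end{equation}
Let $K_U=\E UU^\top$ and $K_W=\E WW^\top$. By (R2), the norms of $K_U$, $K_W$ and $\E W$ are bounded.

\emph{Step 2: first-order constraints.} Apply Lemma~\ref{lem:conv} to the new code. For the $n$-dimensional terms of $I_1,I_2,I_4,I_5$, use centered Gaussian densities with respective covariances
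\[
 \Sigma=\Id+K_U,\quad \Id+K_W,\quad \Id+K_U+aK_W,\quad \Id+K_W+bK_U .
\]
Each term equals $\frac12\log\det\Sigma+o_P(n)$. Indeed, the quadratic forms in $U$ and $W$ concentrate by (R3), those in the noise concentrate by Chebyshev's inequality, and all cross terms are $O_P(\sqrt n)$. Also $I_3=d\sC(q)+o_P(n)$. Since $\pi>0$, there are outcomes on which all five inequalities hold and all these remainders are $o(n)$. Adding the third and fifth inequalities eliminates $\kappa$ and leaves four deterministic bounds.

Work in an eigenbasis of $K_W$. The pairs of diagonal entries of $K_U$ and $K_W$ are bounded, so we may assume that their empirical law converges to that of a bounded pair $(A,B)$. We may also assume $p_n\to p_\infty$. Put
\[
 v=\E[AB]=\lim\operatorname{tr}(K_UK_W)/n,\qquad \delta_1=p_\infty-\E A,\qquad \delta_2=P_2-\E B .
\]
Then $\E\Delta_k/n\to\delta_k\ge0$. By \eqref{eq:loss} and Hadamard's determinant inequality, the pair $(r_1-\eta\delta_1,r_2-\eta\delta_2)$ satisfies the four inequalities \eqref{eq:first} with this $(A,B)$ and with $t(p_\infty)$.

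Now use Jensen's inequality, $\sC'\ge2\eta$ and $a,b>1$. They show that $p_\infty$ supports $r$, with slack at least $\eta(\delta_1+\delta_2)$ in both sum constraints. Thus $r\in\mathcal C$. Assume from now on that $r$ is critical. Then $p_\infty=p^*$ and $\delta_1=\delta_2=0$. It follows that
\[
 v\in\mathcal V(r),\qquad \E\Delta_k=o(n),\qquad \ell_k'=nr_k+o(n).
\]

\emph{Step 3: the inner product is asymptotically normal.} If the sum constraint of receiver 1 is tight, put $Y=Y_1/\sqrt a$ and $\sigma^2=(1+S_1)/a$. Otherwise that of receiver 2 is tight, and we put $Y=Y_2$ and $\sigma^2=1+S_2$. In both cases $Y=W+N$, with $N$ independent of $W$.

Let $\mathcal D_n$ be any sets of $\mathcal N(0,\sigma^2\Id)$-measure at most $e^{-cn}$. We claim that
\begin{equation}\label{eq:avoid}
 \Pr(\mathcal S,\ Y\in\mathcal D_n)\to0 .
\end{equation}
This is clear for null sets. With the original densities in \eqref{eq:I}, the quantity $I_4$ or $I_3+I_5$ belonging to the tight constraint equals $\ell_1'+\ell_2'+o_P(n)$. Condition its auxiliary Gaussian density on $\{Y\in\mathcal D_n\}$. This lowers the quantity by at least $cn$ on that event, so Lemma~\ref{lem:conv} gives \eqref{eq:avoid}.

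For any deterministic functions $g=g_n$ with $|g|\le1$, let $F(y)=\E_\theta[g(\theta)e^{\mathrm i\ip y\theta}]$. Its Lipschitz constant is at most $(\|K_U\|/n)^{1/2}$. Gaussian concentration and \eqref{eq:avoid} show that, conditionally on $\mathcal S$,
\[
 F(Y)=\E_\theta\big[g(\theta)e^{-\sigma^2\|\theta\|^2/2}\big]+o_P(1).
\]
Let $\phi$ be the characteristic function of $W$. Given $N$, apply (R3) to $W$ with $g(\theta)e^{\mathrm i\ip N\theta}$ in place of $g$. This gives
\[
 F(Y)=\E_\theta\big[g(\theta)e^{\mathrm i\ip N\theta}\phi(\theta)\big]+o_P(1).
\]
Since $\pi>0$, this also holds conditionally on $\mathcal S$. Let $\psi$ be the characteristic function of $N$ given $\mathcal S$. Take conditional expectations of the two bounded expressions, and choose $g$ as the conjugate phase of $\psi(\theta)\phi(\theta)-e^{-\sigma^2\|\theta\|^2/2}$. We obtain
\begin{equation}\label{eq:cf}
 \E_\theta\big|\psi(\theta)\phi(\theta)-e^{-\sigma^2\|\theta\|^2/2}\big|\to0 .
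\end{equation}

By Markov's inequality, and by (R2) and (R3) for $U$, there is a set of heads of probability $1-o(1)$ on which, uniformly,
\[
 \|u\|^2/n\to p^*,\qquad u^\top K_Wu/n\to v,\qquad \ip u{\E W}/\sqrt n\to0,
\]
and \eqref{eq:cf} holds conditionally on $U'=u$. Take any sequence of such heads $u$. Consider the law of $\ip uW/\sqrt n$ and the law of $\ip uN/\sqrt n$ given $\mathcal S$. Every subsequence has a further one along which the product of their characteristic functions converges almost everywhere to a normal characteristic function. By L\'evy's continuity theorem, their convolution converges to a normal law.

The first law is uniformly sub-Gaussian by (R2), so both factors are tight. By Cram\'er's theorem, every subsequential limit of the first is normal. Uniform integrability identifies its mean as zero and its variance as $v$. Hence $\ip uW/\sqrt n\Rightarrow\mathcal N(0,v)$, uniformly over these heads.

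\emph{Step 4: the saved energy pays for the lost messages.} Use the original densities in \eqref{eq:I}, with $p=p_n$. By \eqref{eq:id}, \eqref{eq:loss} and the choice of $\eta$,
\[
 I\le\tilde I-\eta\,(D_1,\ D_2,\ 0,\ D_1+D_2,\ D_1+D_2).
\]
Apply Lemma~\ref{lem:conv} to the new code and use \eqref{eq:loss} again. Outside an event of probability $o(1)$, success implies
\[
 \tilde I\ge\tau\big(\kappa(m_1)+\eta D_1\big)-O(\log^2n),
\]
where $\tau$ contains the \emph{original} sizes $\ell_1,\ell_2$. Condition on $m_1$, which fixes the argument of $\tau$. For the heads selected in Step 3, the hypotheses \eqref{eq:hyp} hold uniformly. By \eqref{eq:gauss}, the conditional probability of the last display is at most $\Psi_n(p_n,v)+o(1)$. Averaging over $m_1$ completes the proof. \hfill\IEEEQED

\section{Proof of Corollary \ref{cor}}
Sufficiency follows from Theorem~\ref{th:vs}. For necessity, note that $\Pi$ has a positive limit, and that only $p=P_1$ can support $r=((1+\beta)\sC(P_1),\sC(P_2))$. If $a<1+P_1$ or $b<1+P_2$, a sum constraint fails at this $p$, and $\Pc\to0$.

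It remains to treat $a\ge1+P_1$ and $b=1+P_2$. Then $r$ is critical, and only sequences $p_n\to P_1$ matter. For every $p$,
\[
 \E J_1\le n_1\sC(P_1),\qquad \E[J_3+J_5]=\E J_1+n\sC(P_2).
\]
Moreover, $\Psi_n\le\Pr(J_1\ge\ell_1,\ J_2\ge\ell_2,\ J_3+J_5\ge\ell_1+\ell_2)$. Raise the two means to their upper bounds, and pass to a subsequence on which $v$ converges. The probability of the first two inequalities then tends to $\lim\Pi$. The third has a finite normalized threshold and contains $G_{22}$ with a coefficient of order $\sqrt n$. This variable does not occur in $J_1$ or $J_2$, so the third inequality removes a positive limiting probability. Hence $\limsup\Pc<\lim\Pi$. \hfill\IEEEQED

\end{document}
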